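\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ju}{\mathbf{ju}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sphere-valued maps with prescribed singularities and Gilbert-Steiner networks: a direct proof}
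\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baldo, Le, Massaccesi and Orlandi proved that, in the presence of a calibration, the least energy of maps into a product of spheres with prescribed point singularities is a fixed multiple of the optimal Gilbert-Steiner cost. We give a short proof of their theorem, with no polyhedral approximation and no relaxed Plateau problem. It rests on an exchange of two arcs and on an explicit formula for the dipole.
\end{abstract}

\section{Introduction}
Brezis, Coron and Lieb \cite{BCL} discovered that the least energy of a sphere-valued map with assigned point singularities is proportional to the length of a minimal connection between them, and Almgren, Browder and Lieb \cite{ABL} explained this fact in the language of integral currents. Baldo, Le, Massaccesi and Orlandi \cite{BLMO} extended it to maps into products of spheres, where branched networks take the place of minimal connections. The purpose of this note is to give a simpler proof of their result.

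Fix $d,n\ge2$, distinct points $P_1,\dots,P_n\in\R^d$ and $\alpha\in[0,1]$. An \emph{arc} is an injective Lipschitz curve, identified with its oriented image. A \emph{network} is a family $L=(\lambda_1,\dots,\lambda_{n-1})$, where $\lambda_i$ is an arc from $P_i$ to $P_n$; we also write $L$ for the union of these arcs. The single sink Gilbert-Steiner problem is
$$
\inf\Big\{I_\alpha(L):=\int_{\R^d}\theta_L^{\,\alpha}\,d\Hone:\ L\text{ is a network}\Big\},\qquad \theta_L:=\sum_{i=1}^{n-1}\one_{\lambda_i}.
\leqno{(I)}
$$
We set $0^0=0$, so that $\alpha=0$ gives the Steiner tree problem.

Let $\psi$ be the $\ell^{1/\alpha}$ norm on $\R^{n-1}$ (the $\ell^\infty$ norm if $\alpha=0$) and let $e_1,\dots,e_{n-1}$ be the canonical basis. Marchese and Massaccesi \cite{MM1,MM2} recast $(I)$ as a Plateau problem for rectifiable $1$-currents with coefficients in $(\Z^{n-1},\psi)$:
$$
\inf\{\M(T):\ \partial T=S\},\qquad S:=\sum_{i=1}^{n-1}e_i(\delta_{P_n}-\delta_{P_i}).
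\leqno{(M)}
$$

Finally, let $\alpha_{d-1}$ be the area of $\Sp$. Denote by $H_i$ the class of maps in $W^{1,d-1}_{\rm loc}(\R^d;\Sp)$ which are constant outside some ball and whose distributional Jacobian equals $\frac{\alpha_{d-1}}{d}(\delta_{P_i}-\delta_{P_n})$. The third problem is
$$
\inf\{\E(\bu):\ \bu=(u_1,\dots,u_{n-1})\in H_1\times\dots\times H_{n-1}\},
\leqno{(H)}
$$
where the energy $\E$ is tied to the mass $\M$ and to the functional
\[
\HH(\bu):=\int_{\R^d}\psi\big(|\nabla u_1|^{d-1},\dots,|\nabla u_{n-1}|^{d-1}\big)\,dx .
\]

\begin{theorem}[{\cite[Theorem 1]{BLMO}}]\label{main}
Let $\E$ be suitably related to $\M$ and $\HH$ (Definition \ref{suitable}). If some minimizer of $(M)$ has a calibration (Definition \ref{calibration}), then
\[
\inf\E=\alpha_{d-1}\inf\M=\alpha_{d-1}\inf I_\alpha .
\]
\end{theorem}

The calibration hypothesis cannot be removed. Canevari and Le \cite[Remark 3.9]{CL}, who studied the torus-valued case, gave a counterexample with $d=2$, $n=5$ and $\alpha=0$.

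The proof in \cite{BLMO} quotes three results: the equivalence of $(M)$ with a problem on acyclic graphs \cite{MM1,MM2}, the approximation of such graphs by polyhedral ones \cite[Lemma 3.10]{BOO}, and the dipole estimate \cite{BCL,ABO}. Its lower bound passes through the Plateau problem for normal currents. We keep from \cite{BLMO} the idea of placing on each edge one dipole, shared by all the components which use that edge, and we simplify the rest as follows.
\begin{itemize}
\item We work with one optimal network instead of approximating all competitors. Exchanging the tails of two arcs turns it into a finite tree, whose edges are then straight by minimality. The argument is the same for every $\alpha\in[0,1]$. It needs neither acyclicity nor coherent orientations to start with, which makes the passage from $(M)$ to $(I)$ immediate.
\item The dipole is the single formula \eqref{dipole}. Its energy and its Jacobian are obtained by changes of variables, with no interpolation region and no degree theory.
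\item The lower bound is obtained by evaluating the pre-Jacobian on the calibration.
\end{itemize}
Beyond basic facts on rectifiable sets and Sobolev maps, we quote only the classical decomposition of an integral $1$-current into curves, on which \cite{MM2} also relies.

\begin{remark}
It is well known that optimal networks can be taken to be finite trees \cite{Gilbert,Xia,BCM}, and our exchange is a finite version of the rerouting and concavity argument behind the single path property of \cite{BCM}. Lemma \ref{currents} is a short form of arguments in \cite[Section 3]{MM2} and \cite[Proposition 2.8]{BOO}. The idea of building a dipole from concentrated stereographic projections is that of \cite{BCL}. What we contribute is a shorter route to Theorem \ref{main}.
\end{remark}

Section \ref{prelim} fixes the definitions, Section \ref{networks} produces the optimal tree, and Section \ref{proof} contains the dipole and the proof of Theorem \ref{main}.

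\section{Preliminaries and notations}\label{prelim}
\subsection{Rectifiable currents with coefficients in a group}
A $1$-current with coefficients in $\R^{n-1}$ is a tuple $T=(T^1,\dots,T^{n-1})$ of classical $1$-currents. It acts on tuples $\omega=(\omega_1,\dots,\omega_{n-1})$ of smooth compactly supported $1$-forms by $T(\omega)=\sum_iT^i(\omega_i)$, and its boundary is $\partial T(\varphi)=T(\dd\varphi)$. Write $\langle\omega;\tau,h\rangle=\sum_ih_i\,\omega_i(\tau)$. The mass $\M(T)$ is the supremum of $T(\omega)$ over the test forms such that
\begin{equation}\label{comass}
\langle\omega(x);\tau,h\rangle\le|\tau|\,\psi(h)\qquad\text{for all }x,\tau\in\R^d,\ h\in\R^{n-1}.
\end{equation}
By homogeneity and density, it is equivalent to require \eqref{comass} only for $h\in\Z^{n-1}$.

The competitors in $(M)$ are the currents $T=\llbracket\Sigma,\tau,\theta\rrbracket$, where $\Sigma$ is a $1$-rectifiable set with unit tangent $\tau$ and $\theta:\Sigma\to\Z^{n-1}$ is $\Hone$-integrable. For these,
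\[
T(\omega)=\int_\Sigma\langle\omega;\tau,\theta\rangle\,d\Hone,\qquad \M(T)=\int_\Sigma\psi(\theta)\,d\Hone .
\]
We extend $\theta$ by zero outside $\Sigma$, and we denote by $\llbracket\gamma\rrbracket$ the classical current of integration along a curve $\gamma$.

\begin{definition}\label{calibration}
A \emph{calibration} for $\llbracket\Sigma,\tau,\theta\rrbracket$ is a tuple $\omega$ of smooth closed $1$-forms on $\R^d$ which satisfies \eqref{comass} and $\langle\omega;\tau,\theta\rangle=\psi(\theta)$ at $\Hone$-a.e.\ point of $\Sigma$.
\end{definition}

The decomposition theorem \cite[4.2.25]{Federer} states that a classical integral $1$-current is an at most countable sum of currents $\llbracket\gamma_j\rrbracket$, where each $\gamma_j$ is an arc or a simple Lipschitz loop, and that both the masses and the boundary masses add up. A complete proof, without the assumption of compact support, is in \cite[Theorem 5.3]{BDP}. In particular:
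\begin{itemize}
\item[(D)] if an integral $1$-current has boundary $\delta_B-\delta_A\neq0$, then its multiplicity is nonzero $\Hone$-a.e.\ on some arc from $A$ to $B$.
\end{itemize}

\subsection{Distributional Jacobian}
Let $\Omega$ be the volume form of $\Sp$, let $N=(0,\dots,0,1)$, and put $c_d=(d-1)^{-(d-1)/2}$. The pre-Jacobian of $u\in W^{1,d-1}_{\rm loc}(\R^d;\Sp)$ is the vector field $ju$ whose $l$-th component is the determinant of $\nabla u$ with the $l$-th column replaced by $u$. Equivalently,
\begin{equation}\label{prejac}
\nabla\varphi\cdot ju\;dx=\dd\varphi\wedge u^*\Omega\qquad\text{for every smooth }\varphi .
\end{equation}
The distributional Jacobian is $Ju=\frac1d\operatorname{div}ju$. If we regard $ju$ as a $1$-current, the constraint in $H_i$ reads $\partial(ju)=\alpha_{d-1}(\delta_{P_n}-\delta_{P_i})$. So for $\bu\in H_1\times\dots\times H_{n-1}$ the current $\ju=(ju_1,\dots,ju_{n-1})$ has compact support and
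\begin{equation}\label{boundary}
\partial\,\ju=\alpha_{d-1}S .
\end{equation}

The following is \cite[Definition 13]{BLMO}. We write $\E(\bu;U)$ and $\HH(\bu;U)$ for the energies of $\bu$ in an open set $U$.

\begin{definition}\label{suitable}
An energy $\E$ on $H_1\times\dots\times H_{n-1}$ is \emph{suitably related} to $\M$ and $\HH$ if:
\begin{itemize}
\item[(i)] $\M(\ju)\le\E(\bu)$ for every $\bu$;
\item[(ii)] $\E(\bu;U)\le c_d\,\HH(\bu;U)$ whenever, in $U$, some components of $\bu$ coincide with one another and the remaining ones are equal to $N$;
\item[(iii)] for a single component, $\E$ is the harmonic energy of \cite{BCL}.
\end{itemize}
\end{definition}

We shall not use (iii). In \cite{BLMO} the energy in $U$ is written $\E(\bu\chi_U)$, and the constant value of the inactive components is written $0$. As in that paper, it is understood that the local energies control the total one:
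\begin{equation}\label{local}
\E(\bu)\le\sum_k\E(\bu;U_k)
\end{equation}
if $\bu=(N,\dots,N)$ outside finitely many disjoint open sets $U_k$. This is an equality for the integral energies considered in \cite{BLMO}, and it is used tacitly at the end of Step 1 of the proof there. Without such a link, (ii) would give no information on $\E(\bu)$ when $n\ge3$.

\section{(Gilbert-)Steiner problems, currents and finite trees}\label{networks}
The norm $\psi$ is related to the cost in $(I)$ by
\begin{equation}\label{count}
\psi(h)\ge\big(\#\{i:h_i\ne0\}\big)^\alpha\quad\text{for }h\in\Z^{n-1},\quad\text{with equality if all }h_i\in\{0,\pm1\}.
\end{equation}

\begin{lemma}\label{currents}
We have $\inf\M=\inf I_\alpha$, and every minimizer of $(M)$ is supported in an optimal network.
\end{lemma}
\begin{proof}
Given a network $L$, the current $\sum_ie_i\llbracket\lambda_i\rrbracket$ has boundary $S$ and multiplicity of the form $(\pm\one_{\lambda_1},\dots,\pm\one_{\lambda_{n-1}})$ at a.e.\ point. By \eqref{count} its mass is $I_\alpha(L)$, whatever the signs.

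Conversely, let $T=\llbracket\Sigma,\tau,\theta\rrbracket$ have boundary $S$. Applying (D) to each $T^i$ and using \eqref{count}, we find a network $L$ with $\theta_L^{\,\alpha}\le\psi(\theta)$ $\Hone$-a.e., so that $I_\alpha(L)\le\M(T)$. Hence the two infima agree. If $T$ is a minimizer, equality must hold, so $L$ is optimal and $\theta=0$ a.e.\ outside $L$.
\end{proof}

\begin{prop}\label{tree}
If $(I)$ has a minimizer, then there are finitely many oriented segments $[A_k,B_k]$, meeting only at common endpoints, and nonempty sets $\Lambda_k\subset\{1,\dots,n-1\}$ such that
\begin{equation}\label{edges}
\sum_{k:\,i\in\Lambda_k}(\delta_{B_k}-\delta_{A_k})=\delta_{P_n}-\delta_{P_i}\quad\text{for every }i,
\qquad
\sum_k(\#\Lambda_k)^\alpha|B_k-A_k|=\inf\M .
\end{equation}
\end{prop}
\begin{proof}
Let $L$ be optimal. For $i=2,\dots,n-1$ in turn, we modify $\lambda_i$ as follows. Let $x_i$ be the first point of $\lambda_i$ which lies on some $\lambda_j$ with $j<i$; it exists because the arcs are compact and end at $P_n$. Let $a\subset\lambda_i$ and $b\subset\lambda_j$ be the closed tails from $x_i$ to $P_n$. Consider two competitors, each differing from $L$ in one arc.
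\begin{itemize}
\item In $L'$, the $i$-th arc follows $\lambda_i$ up to $x_i$ and then follows $b$.
\item In $L''$, the $j$-th arc follows $\lambda_j$ until it first meets $a$ and then follows $a$.
\end{itemize}
Both new curves are injective, and
\[
\theta_{L'}\le\theta_L+(\one_b-\one_a),\qquad \theta_{L''}\le\theta_L-(\one_b-\one_a).
\]
Since $t\mapsto t^\alpha$ is nondecreasing and concave on $[0,\infty)$, we get
\[
I_\alpha(L')+I_\alpha(L'')\le2I_\alpha(L).
\]
As $I_\alpha(L'')\ge I_\alpha(L)$, the network $L'$ is optimal too, and we replace $L$ with it.

At the end, each $\lambda_i$ adds to $\lambda_1\cup\dots\cup\lambda_{i-1}$ at most one arc, attached only at its endpoint $x_i$. Thus $L$ is a finite tree, whose vertices are the points $P_i$ and $x_i$. Orient its edges $\gamma_k$ towards $P_n$, say from $A_k$ to $B_k$, and put $\Lambda_k=\{i:\gamma_k\subset\lambda_i\}\neq\emptyset$. Each $\lambda_i$ is the path from $P_i$ to $P_n$ in this tree, which gives the first identity in \eqref{edges}.

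By that identity, the current $T'=\sum_k\sum_{i\in\Lambda_k}e_i\llbracket[A_k,B_k]\rrbracket$ built on the chords has boundary $S$. The triangle inequality for the mass and Lemma \ref{currents} give
\[
\inf\M\le\M(T')\le\sum_k(\#\Lambda_k)^\alpha|B_k-A_k|\le\sum_k(\#\Lambda_k)^\alpha\Hone(\gamma_k)=I_\alpha(L)=\inf\M .
\]
This proves the second identity and shows that every $\gamma_k$ coincides with its chord. In particular, the chords meet only at common endpoints.
\end{proof}

\section{Proof of the main result}\label{proof}
Let $\sigma:\R^{d-1}\to\Sp\setminus\{N\}$ be the inverse stereographic projection, composed if necessary with a reflection of $\R^{d-1}$ so as to preserve orientation. It is conformal, with factor $\kappa(w)=2/(1+|w|^2)$.

Given a segment $[A,B]$ of length $\ell$, choose positively oriented orthonormal coordinates $(t,y)\in\R\times\R^{d-1}$ in which $A=(0,0)$ and $B=(\ell,0)$. For $0<\eps<1$ put
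\[
\rho(t)=\eps\,t(\ell-t)/\ell,\qquad U=\{(t,y):\ 0<t<\ell,\ |y|<\rho(t)\},
\]
and define the dipole
\begin{equation}\label{dipole}
u(t,y)=\sigma\Big(\frac{y}{\eps\,(\rho(t)-|y|)}\Big)\ \text{ in }U,\qquad u=N\ \text{ outside }U .
\end{equation}

\begin{lemma}\label{dipolelemma}
The map $u$ belongs to $W^{1,d-1}_{\rm loc}(\R^d;\Sp)$ and satisfies
\[
c_d\int_{\R^d}|\nabla u|^{d-1}\,dx\le C_\eps\,\ell,\qquad \partial(ju)=\alpha_{d-1}(\delta_B-\delta_A),
\]
where $C_\eps$ depends only on $d$ and $\eps$, and $C_\eps\to\alpha_{d-1}$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Let $D$ be the open unit ball of $\R^{d-1}$. The map $z\mapsto w=z/(\eps(1-|z|))$ is an orientation preserving $C^1$ diffeomorphism of $D$ onto $\R^{d-1}$. Set $v(z)=\sigma(w)$ in $D$ and $v=N$ outside $D$, so that $u(t,y)=v(y/\rho(t))$ for $0<t<\ell$.

Write $s=(1-|z|)^{-1}=1+\eps|w|$. The map $z\mapsto w$ stretches the radial direction by $s^2/\eps$ and the $d-2$ orthogonal directions by $s/\eps$. Hence $dw=s^d\eps^{1-d}dz$, and the operator norm of $\nabla v$ is $\kappa s^2/\eps$. This is bounded and $v$ is continuous, so $v$ is Lipschitz. Moreover $|\nabla v|\le\sqrt{d-1}\,\kappa s^2/\eps$, whence
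\[
c_d\int_D|\nabla v|^{d-1}dz\le\int_{\R^{d-1}}\kappa^{d-1}(1+\eps|w|)^{d-2}\,dw=:K_\eps .
\]
The last integrand is at most a constant times $(1+|w|)^{-d}$. By dominated convergence, $K_\eps\to\int\kappa^{d-1}dw=\alpha_{d-1}$.

Since $|\rho'|\le\eps$ and $|y|<\rho$ in $U$, we have there $|\nabla u|^2\le(1+\eps^2)\rho^{-2}|\nabla v(y/\rho)|^2$. Integrating first in $y$ and then in $t$ gives the energy bound, with $C_\eps=(1+\eps^2)^{(d-1)/2}K_\eps$. As $u$ is bounded and locally Lipschitz outside $\{A,B\}$, it follows that $u\in W^{1,d-1}_{\rm loc}$.

Finally, $\Phi(t,z)=(t,\rho(t)z)$ is an orientation preserving diffeomorphism of $(0,\ell)\times D$ onto $U$, and $u\circ\Phi(t,z)=v(z)$. The form $v^*\Omega$ has top degree in $z$ and integral $\alpha_{d-1}$ over $D$, while each curve $\Phi(\cdot,z)$ runs from $A$ to $B$. So by \eqref{prejac}, for every test function $\varphi$,
\[
\int_{\R^d}\nabla\varphi\cdot ju\,dx=\int_{(0,\ell)\times D}\partial_t(\varphi\circ\Phi)\,\dd t\wedge v^*\Omega=\alpha_{d-1}\big(\varphi(B)-\varphi(A)\big).\qedhere
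\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $T$ be a minimizer of $(M)$ with calibration $\omega$. By Lemma \ref{currents}, $\inf\M=\inf I_\alpha$, problem $(I)$ has a minimizer, and $T$ has compact support.

\smallskip\noindent\textbf{Step 1: the upper bound.}
Take the segments of Proposition \ref{tree}, and let $U_k$ and $u^k$ be the set and the dipole associated with $[A_k,B_k]$. The set $U_k$ lies within distance $\eps|B_k-A_k|$ of its segment, and inside the cone of half-angle $\arctan\eps$ around it at either endpoint. Two of the segments are either disjoint or leave a common endpoint in different directions. Hence the sets $U_k$ are pairwise disjoint for small $\eps$, and the maps
\[
u_i:=N+\sum_{k:\,i\in\Lambda_k}(u^k-N)
\]
belong to $W^{1,d-1}_{\rm loc}(\R^d;\Sp)$, with $ju_i=\sum_{k:\,i\in\Lambda_k}ju^k$. Lemma \ref{dipolelemma} and the first identity in \eqref{edges} show that $u_i\in H_i$.

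In $U_k$ the components with index in $\Lambda_k$ are equal to $u^k$ and the others are equal to $N$. By \eqref{local}, property (ii), Lemma \ref{dipolelemma} and the second identity in \eqref{edges},
\[
\E(\bu)\le c_d\sum_k\HH(\bu;U_k)=\sum_k(\#\Lambda_k)^\alpha\,c_d\int_{U_k}|\nabla u^k|^{d-1}dx\le C_\eps\inf\M .
\]
Letting $\eps\to0$ yields $\inf\E\le\alpha_{d-1}\inf\M$.

\smallskip\noindent\textbf{Step 2: the lower bound.}
Since $\omega$ is closed, $\omega=\dd\varphi$ for a smooth $\varphi:\R^d\to\R^{n-1}$. Given any $\bu\in H_1\times\dots\times H_{n-1}$, choose $\zeta\in C_c^\infty(\R^d;[0,1])$ equal to $1$ near the supports of $\ju$ and $T$. The test form $\zeta\omega$ satisfies \eqref{comass} and agrees with $\dd(\zeta\varphi)$ near these supports. By property (i), \eqref{boundary} and Definition \ref{calibration},
\[
\E(\bu)\ge\M(\ju)\ge\ju(\zeta\omega)=\alpha_{d-1}S(\zeta\varphi)=\alpha_{d-1}T(\zeta\omega)=\alpha_{d-1}\M(T).
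\]
Therefore $\inf\E\ge\alpha_{d-1}\inf\M$.
\end{proof}

\begin{remark}
In \cite{BLMO} problem $(I)$ is posed both over arbitrary paths and over acyclic graphs. Both versions have the same infimum as ours, because every path contains an arc with the same endpoints and the optimal network in the proof of Proposition \ref{tree} is a tree.
\end{remark}

\end{document}
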